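\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\EE{\mathbb{E}}
\def\KK{\mathbb{K}}
\def\dd{{\rm d}}
\def\II{{\rm I}}

\begin{document}
\title{Hidden Ornstein-Uhlenbeck Process: a Short Proof of the Efficiency of
the Adaptive Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ergodic Ornstein-Uhlenbeck process is observed in white noise, and the
coefficients depend on an unknown parameter. Kutoyants substituted a One-step
MLE-process into the Kalman-Bucy filter, found the limit law and the limit risk
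of the error, and showed that this risk is locally asymptotically minimax. A
short proof of these results is given. The error is described by one stable
linear equation, and the lower bound follows from one integration by parts. The
asymptotic theory of maximum likelihood and Bayesian estimators is not used.
The filter need not start in the stationary regime.
\end{abstract}

\section{Introduction}

Let $X^T=(X_t,0\le t\le T)$ be the observed component of the system
\begin{align*}
\dd X_t=f(\vartheta)Y_t\,\dd t+\sigma\,\dd W_t,\qquad\quad
\dd Y_t=-a(\vartheta)Y_t\,\dd t+b(\vartheta)\,\dd V_t .
\end{align*}
Here $W,V$ are independent Wiener processes, $\sigma\ne0$ and the functions
$a,b,f$ are known, and $\vartheta$ is an unknown point of a bounded interval
$\Theta=(\alpha,\beta)$. The pair $(X_0,Y_0)$ is independent of $(W,V)$. We take
$X_0\sim{\cal N}(0,d_x^2)$, $d_x\geq0$, and, given $X_0$,
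$Y_0\sim{\cal N}(m_0,\gamma_0(\vartheta))$, where $m_0$ is a fixed multiple of
$X_0$ and $\gamma_0\ge0$ belongs to $C^1[\alpha,\beta]$. This includes any fixed
centered Gaussian initial law, and also a start of the Riccati equation below
from its equilibrium.

The conditional mean $m_t=m(\vartheta,t)=\Ex_\vartheta(Y_t|X^t)$ is given by the
Kalman-Bucy filter \cite{KB61}, \cite[Chapter 10]{LS01}:
\begin{align}
\label{KB}
\dd m_t=-r_tm_t\,\dd t+B_t\,\dd X_t,\qquad
\frac{\partial\gamma_t}{\partial t}=-2a\gamma_t-\frac{f^2\gamma_t^2}{\sigma^2}+b^2,
\end{align}
where $B_t=f\gamma_t/\sigma^2$ and $r_t=a+fB_t$. As $t\to\infty$, the
coefficients $r_t$ and $B_t$ tend to
\begin{align*}
r=\left(a^2+f^2b^2/\sigma^2\right)^{1/2},\qquad\quad B=(r-a)/f .
\end{align*}

For unknown $\vartheta$, Kutoyants \cite{K23} approximates $m(\vartheta,t)$ by a
recursive filter $m^\star_t$. A moment estimator is computed on a short learning
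interval, corrected by Le Cam's one-step formula, and inserted into $r$ and $B$.
The first two stages go back to \cite{KhK18}, \cite{K19}. The main result of
\cite{K23} has three parts: the limit law and limit risk of
$m^\star_t-m(\vartheta,t)$, a local minimax lower bound for all estimators of
$m(\vartheta,t)$, and the attainment of this bound by $m^\star_t$. These are
Theorems 3, 4, 5 there and Theorems \ref{T1}, \ref{T2}, \ref{T3} below.

In \cite{K23} the error is split into three integrals. These are localized and
transformed separately, and a fourth moment calculation takes the estimator out
of the stochastic integral. The lower bound and the efficiency are deduced from
the asymptotics of Bayesian estimators. They therefore rest on the
Ibragimov-Khasminskii theory \cite{IH81} and on the verification of its
conditions for this model in \cite{K04}. The later work \cite{K25a}, on unknown
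initial values, obtains its lower bound in the same way. The discrete time model
is studied in \cite{K23b}, and a related notion of efficiency for predictors in
\cite{BO12}. We have not been able to consult the monograph \cite{K25b}.

The aim of this note is to obtain all three parts directly. Write $\Delta_t$ for
the main part of the score, $\II$ for the Fisher information per unit time, and
a dot for the derivative in the parameter. The argument has two steps.

{\it
\begin{enumerate}
\item On the interval $[t-\sqrt T,t]$ the error of the parameter estimator is
  close to a single random variable $\zeta$, which is determined at the left
  endpoint. Hence $m^\star-m-\zeta\dot m$ solves a stable linear equation with
  negligible input, and $m^\star_t-m_t$ is close to $\dot m_t\Delta_t/(\II t)$.
\item Integration by parts in $\vartheta$ shows that, under a smooth prior, the
  error of any estimator has asymptotically the same inner product with
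  $\dot m_t\Delta_t/(\II t)$ as this variable has with itself. Hence no error
  has a smaller norm.
\end{enumerate}
}

Freezing a slowly varying coefficient, as in the first step, is a familiar
device for adaptive algorithms. The second step is the van Trees inequality
\cite{VT68} with a weight. Weights were introduced by Bobrovsky, Mayer-Wolf and
Zakai \cite{BMZ87}, and Gill and Levit \cite{GL95} use such inequalities for
asymptotic minimax bounds. The point specific to the present problem is that the
weight has to be random. The variable $\dot m_t$ is centered, so the unweighted
inequality gives only the bound zero, whereas the weight $\dot m_t/\II$ gives
the exact constant. (In the proofs $\dot m$ is replaced by its constant
coefficient version $\dot\mu$.)

No result of \cite{K23} is assumed. What is needed about the parameter
estimators is proved in Sections 3 and 4.

\section{Auxiliary results}

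The following condition is assumed throughout.

${\cal A}$. {\it The functions $a,b,f$ belong to $C^2[\alpha,\beta]$, and
$a>0$, $bf\neq0$, $|\dot a|+|\dot r|>0$ on $[\alpha,\beta]$.}

Put $\lambda=\frac12\min a$. Since $r>a$, the Fisher information
\begin{align*}
\II=\frac{\dot a^2}{2a}-\frac{2\dot a\dot r}{a+r}+\frac{\dot r^2}{2r}
=\int_0^\infty\left(\dot re^{-ru}-\dot ae^{-au}\right)^2\dd u
\end{align*}
is a positive $C^1$ function on $[\alpha,\beta]$.

{\bf Notation and standard facts}

The true value $\vartheta$ ranges over an arbitrary compact $\KK\subset\Theta$.
A function written without its parameter is evaluated at $\vartheta$. We write
$Z=O(\epsilon)$ if, for every $p\geq1$, the ratio
$(\Ex_\vartheta|Z|^p)^{1/p}/\epsilon$ is bounded uniformly in $\vartheta\in\KK$
and in the time variables under consideration. We write $Z=o(\epsilon)$ if these
ratios tend to zero with the same uniformity. The relation $Z_t\simeq Z'_t$ means
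that $Z_t-Z_t'=O(e^{-ct})$ for some $c>0$.

By H\"older's inequality these orders multiply. An adapted integrand
$O(\epsilon)$ on an interval of length $l$ has ordinary integral $O(l\epsilon)$
and It\^o integral $O(\sqrt l\epsilon)$, by the Minkowski and
Burkholder-Davis-Gundy inequalities. Note that $Y_t=O(1)$, hence $m_t=O(1)$.

Besides \eqref{KB} and basic stochastic calculus we use three textbook facts.

\begin{description}
\item[F1] \cite[Chapter 7]{LS01}. Under $\Pb_\vartheta$ we have
  $\dd X_t=fm_t\,\dd t+\sigma\,\dd\bar W_t$, where $\bar W$ is a Wiener process
  in the filtration of $X$. The law of $X^t$ has density $L=e^\ell$ with respect
  to the law $\Qb$ of $(X_0+\sigma W_s,\,s\le t)$, where
  \begin{align*}
  \ell=\frac1{\sigma^2}\int_0^tfm_s\,\dd X_s-\frac1{2\sigma^2}\int_0^t(fm_s)^2\,\dd s .
  \end{align*}
\item[F2] \cite[Chapter 1]{K04}. Let $h_T$ be progressively measurable vector
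  processes, on probability spaces which may depend on $T$. If
  $\int_0^Th_Th_T^\top\dd s$ tends in probability to a constant matrix $\Sigma$,
  then $\int_0^Th_T\,\dd\bar W_s\Longrightarrow{\cal N}(0,\Sigma)$.
\item[F3] \cite[Chapter 5]{J97}. If $Z$ is an $L^2$ limit of polynomials of degree
  at most two in jointly Gaussian variables, then $\|Z\|_p\le C_p\|Z\|_2$, with
  $C_p$ depending on $p$ only.
\end{description}

{\bf Stable linear equations}

\begin{lemma}
\label{L1}
Let $\dd Z_s=(-\rho_sZ_s+u_s)\,\dd s+w_s\,\dd\bar W_s$ for $s\ge s_0$, where
$\rho,u,w$ are progressively measurable, $\rho$ is bounded and
$\rho_s\ge2\lambda$. Let $Z_{s_0}=O(1)$.
\begin{enumerate}
\item If $u_s,w_s=O(\epsilon)$ on $[s_0,t]$, then
  $Z_t=O(\epsilon+e^{-\lambda(t-s_0)})$.
\item If $s_0=0$, $u_t\simeq0$ and $w_t\simeq0$, then $Z_t\simeq0$.
\end{enumerate}
The same holds with $\dd X_s$ in place of $\dd\bar W_s$.
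\end{lemma}
\begin{proof}
For even $p$, Young's inequality bounds the drift of $Z^p$:
\begin{align*}
-p\rho Z^p+pZ^{p-1}u+\tfrac12p(p-1)Z^{p-2}w^2\le-p\lambda Z^p+C(u^p+w^p).
\end{align*}
It\^o's formula for $e^{p\lambda s}Z_s^p$, localization and Fatou's lemma give
\begin{align*}
\Ex_\vartheta Z_t^p\le e^{-p\lambda(t-s_0)}\Ex_\vartheta Z_{s_0}^p
+C\int_{s_0}^te^{-p\lambda(t-s)}\Ex_\vartheta(u_s^p+w_s^p)\,\dd s ,
\end{align*}
which implies both claims. Passing to $\dd X_s$ replaces $(u,w)$ by
$(u+fmw,\sigma w)$, and this does not change the orders.
\end{proof}

{\bf Filter with constant coefficients}

For $\theta\in[\alpha,\beta]$ define $\mu(\theta,t)$ and $M(\theta,t)$ by
\begin{align}
\label{mu}
\dd\mu(\theta,t)=-r(\theta)\mu(\theta,t)\,\dd t+B(\theta)\,\dd X_t,\quad
\mu(\theta,0)=m_0,\qquad M(\theta,t)=f(\theta)\mu(\theta,t).
\end{align}
At $\theta=\vartheta$ we write $\mu_t$ and $M_t$.

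\begin{lemma}
\label{L2}
For $j=0,1,2$ we have $\sup_\theta|\partial_\theta^j\mu(\theta,t)|=O(1)$, and
likewise for $M$.
\end{lemma}
\begin{proof}
Integration by parts gives the pathwise formula
\begin{align*}
\mu(\theta,t)=e^{-r(\theta)t}\left[m_0+B(\theta)(X_t-X_0)\right]
+B(\theta)r(\theta)\int_0^te^{-r(\theta)u}(X_t-X_{t-u})\,\dd u .
\end{align*}
It allows us to differentiate in $\theta$ and to substitute a random $\theta$.
Each supremum is at most
$Ce^{-\lambda t}(|m_0|+|X_t-X_0|)+C\int_0^te^{-\lambda u}|X_t-X_{t-u}|\,\dd u$,
and $X_t-X_{t-u}=O(1+u)$.
\end{proof}

The constants of \cite{K23} are
\begin{align*}
K_1=-\frac{\sigma(\dot a+\dot fB)}{f\sqrt{2a\II}},\qquad
K_2=\frac{\sigma\dot r}{f\sqrt{2r\II}},\qquad
R_{1,2}=\frac{2K_1K_2\sqrt{ar}}{a+r},
\end{align*}
and we put $S^\star(\vartheta)^2=K_1^2+K_2^2+2R_{1,2}$. This is a continuous
function of $\vartheta$. With $U^c_t=\int_0^te^{-c(t-s)}\dd\bar W_s$ define
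\begin{align*}
\xi_t^{(1)}&=\sqrt{2a}\,U_t^a,&\xi_t^{(2)}&=\sqrt{2r}\,U_t^r,&
N_t&=K_1\xi^{(1)}_t+K_2\xi^{(2)}_t,\\
G_t&=\dot rU^r_t-\dot aU^a_t,&\Delta_t&=\int_0^tG_s\,\dd\bar W_s,&
\Pi_t&=\frac{N_t\Delta_t}{\sqrt{\II t}} .
\end{align*}
Then $G_t,N_t,\Pi_t=O(1)$ and $\Delta_t=O(\sqrt t)$.

\begin{lemma}
\label{L3}
For every path the function $\vartheta\mapsto m(\vartheta,t)$ is $C^1$, and
\begin{align*}
m_t\simeq\mu_t,\qquad\quad\dot M_t\simeq\sigma G_t,\qquad\quad
\dot m_t\simeq\dot\mu_t\simeq\sqrt{\II}\,N_t .
\end{align*}
\end{lemma}
\begin{proof}
The Riccati equation reads $\partial_tr_t=r^2-r_t^2$. Hence
\begin{align*}
f(B_t-B)=r_t-r=\frac{2r(r_0-r)e^{-2rt}}{2r+(r_0-r)(1-e^{-2rt})},
\end{align*}
and the denominator is at least $r$ because $r_0>0$. Thus $r_t-r$, $B_t-B$ and
their derivatives in $\vartheta$ are $\simeq0$. For every path, $m_t-B_tX_t$
solves a linear ordinary differential equation with coefficients which are $C^1$
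in $\vartheta$. So $m_t$ is $C^1$ and its equation can be differentiated. The
difference $Z=\mu-m$ and its derivative start from zero and satisfy
\begin{align*}
\dd Z_t&=\left[-r_tZ_t+(r_t-r)\mu_t\right]\dd t+(B-B_t)\,\dd X_t,\\
\dd\dot Z_t&=\bigl[-r_t\dot Z_t-\dot r_tZ_t+(\dot r_t-\dot r)\mu_t
+(r_t-r)\dot\mu_t\bigr]\dd t+(\dot B-\dot B_t)\,\dd X_t .
\end{align*}
Lemmas \ref{L1} and \ref{L2} give $Z_t\simeq0$ and then $\dot Z_t\simeq0$.

Next, $\dd m_t=-am_t\,\dd t+\sigma B_t\,\dd\bar W_t$, so $m_t\simeq\sigma BU_t^a$ by
Lemma \ref{L1}. Therefore $M_t\simeq fm_t\simeq\sigma(r-a)U^a_t$. Compare the
equations
\begin{align*}
\dd\dot M_t&=\bigl[-r\dot M_t-\dot rM_t+(\dot r-\dot a)fm_t\bigr]\dd t
+\sigma(\dot r-\dot a)\,\dd\bar W_t,\\
\dd G_t&=\bigl[-rG_t-\dot a(r-a)U_t^a\bigr]\dd t+(\dot r-\dot a)\,\dd\bar W_t .
\end{align*}
Lemma \ref{L1} yields $\dot M_t\simeq\sigma G_t$. Finally,
$f\dot\mu_t=\dot M_t-\dot f\mu_t\simeq\sigma(G_t-\dot fBU^a_t)=f\sqrt\II\,N_t$.
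\end{proof}

{\bf Gaussian limits}

\begin{lemma}
\label{L4}
Let $(g_s,h_s)$ be a centered, piecewise continuous Gaussian process. Suppose
that all covariances between its components at times $s$ and $u$ are at most
$Ce^{-c|s-u|}$ in modulus, and that $|\Ex_\vartheta g_sh_s-\phi|\le Ce^{-cs}$,
with $C,c>0$ independent of $\vartheta$. Then
$\int_0^tg_sh_s\,\dd s=\phi t+O(\sqrt t)$ for $t\ge1$. In particular,
\begin{align}
\label{LLN}
\int_0^tG_s^2\,\dd s=\II t+O(\sqrt t).
\end{align}
\end{lemma}
\begin{proof}
The mean of the integral is $\phi t+O(1)$. Its variance is $O(t)$, since
\begin{align*}
{\rm Cov}(g_sh_s,g_uh_u)=\Ex_\vartheta g_sg_u\,\Ex_\vartheta h_sh_u
+\Ex_\vartheta g_sh_u\,\Ex_\vartheta h_sg_u .
\end{align*}
Now apply F3. For $g=h=G$ the assumptions hold with $\phi=\II$, because
$\Ex_\vartheta U_s^cU_u^{c'}=e^{-c(s-u)}(1-e^{-(c+c')u})/(c+c')$ for $s\ge u$.
\end{proof}

Fix $\vartheta_0\in\KK$. Let $\eta(v)$ be a Wiener process. Let
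$(\xi^{(1)}(v),\xi^{(2)}(v))$, $0<v\le1$, be Gaussian pairs, independent of each
other and of $\eta$, with standard components whose correlation is
$2\sqrt{ar}/(a+r)$ evaluated at $\vartheta_0$.

\begin{lemma}
\label{L5}
Let $T\to\infty$ and $\vartheta=\vartheta_T\to\vartheta_0$ in $\KK$. Then
\begin{align*}
\Bigl(\frac{\Delta_{vT}}{\sqrt{\II T}},\,\xi^{(1)}_{vT},\,\xi^{(2)}_{vT}\Bigr)
\Longrightarrow\bigl(\eta(v),\xi^{(1)}(v),\xi^{(2)}(v)\bigr)
\end{align*}
jointly for any finite set of $v\in(0,1]$. Moreover, as $t\to\infty$,
\begin{align}
\label{mom}
\Ex_\vartheta N_t^2\longrightarrow S^\star(\vartheta)^2,\qquad
\Ex_\vartheta\Pi_t^2\longrightarrow S^\star(\vartheta)^2\qquad
\text{uniformly on }\KK .
\end{align}
\end{lemma}
\begin{proof}
The variables are It\^o integrals of the functions $(\II T)^{-1/2}G_s$ and
$\sqrt{2c}\,e^{-c(vT-s)}$, $c\in\{a,r\}$, restricted to $s\le vT$. Consider the
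inner product in $L^2[0,T]$ of two such functions, taken at $v$ and $v'$. For two
of the first kind it tends to $v\wedge v'$, by \eqref{LLN}. For one of each kind
it is $O(T^{-1/2})$. For two of the second kind it tends to $2\sqrt{cc'}/(c+c')$
if $v=v'$, and to zero otherwise. So F2 gives the convergence in law.

Take $v=1$. All moments of $N_T$ and $\Pi_T$ are bounded, so their second moments
tend to $S^\star(\vartheta_0)^2$ whenever $\vartheta_T\to\vartheta_0$. Since $\KK$
is compact and $S^\star(\cdot)^2$ is continuous, this is \eqref{mom}.
\end{proof}

\section{Method of moments estimators}

Fix $\delta\in(1/2,1)$ and let $\tau=[T^\delta]$ be the length of the learning
interval. With $x_k=X_k-X_{k-1}$ put
$R_j=\tau^{-1}\sum_{k=1}^{\tau-j}x_kx_{k+j}$ and
\begin{align*}
\Phi_0=\frac{f^2b^2}{a^3}\left(e^{-a}-1+a\right)+\sigma^2,\qquad
\Phi_j=\frac{f^2b^2}{2a^3}\left(1-e^{-a}\right)^2e^{-a(j-1)},\quad j\ge1 .
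\end{align*}
We need one of two conditions, each with its own set $J$ of lags.

${\cal B}_1$. {\it $\inf_\Theta|\dot\Phi_0|>0$.} In this case $J=\{0\}$.

${\cal B}_2$. {\it For every $\nu>0$, the sum
$|a(\theta)-a(\theta')|+|r(\theta)-r(\theta')|$ is bounded away from zero over
$\theta,\theta'\in\Theta$ with $|\theta-\theta'|>\nu$.} In this case $J=\{1,2\}$.

Write $R=(R_j)_{j\in J}$ and $\Phi=(\Phi_j)_{j\in J}$. The preliminary estimator
$\bar\vartheta$ is the smallest minimizer of $|R-\Phi(\theta)|$ over
$[\alpha,\beta]$.

\begin{proposition}
\label{P1}
Under ${\cal B}_1$ or ${\cal B}_2$ we have
$\bar\vartheta-\vartheta=O(\tau^{-1/2})$.
\end{proposition}
\begin{proof}
Integrating the covariance
$\Ex_\vartheta Y_sY_u=\frac{b^2}{2a}e^{-a|s-u|}+O(e^{-a(s+u)})$ we obtain
$\Ex_\vartheta x_kx_l=\Phi_{|k-l|}+O(e^{-a(k+l)})$. Lemma \ref{L4}, applied to step
functions, gives $R-\Phi(\vartheta)=O(\tau^{-1/2})$. Since
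$|\Phi(\bar\vartheta)-\Phi(\vartheta)|\le2|R-\Phi(\vartheta)|$, it remains to check
that $|\theta-\vartheta|\le C|\Phi(\theta)-\Phi(\vartheta)|$.

Under ${\cal B}_1$ this is the mean value theorem. Under ${\cal B}_2$ we have
\begin{align*}
|\theta-\vartheta|\le C\bigl(|a(\theta)-a(\vartheta)|+|r(\theta)-r(\vartheta)|\bigr),
\end{align*}
by Taylor's formula and ${\cal A}$ for close points, and by ${\cal B}_2$ for the
others. Moreover,
\begin{align*}
a=\ln\frac{\Phi_1}{\Phi_2},\qquad\quad
r^2=a^2+\frac{2a^3\Phi_1}{\sigma^2(1-e^{-a})^2},
\end{align*}
so $(a,r)$ is a Lipschitz function of $\Phi$ on compact subsets of
$\{\Phi_1>\Phi_2>0\}$.
\end{proof}

\begin{remark}
\label{R1}
For $J=\{0\}$ this is the estimator of \cite{K23}, where the limit $\Phi_0$ of
$R_0$ is called $\Psi$ (its general formula is misprinted there). The hypotheses
of Theorem 3 of \cite{K23} imply ${\cal A}$ and ${\cal B}_1$. Those of Theorems 4
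and 5 are ${\cal A}$ and ${\cal B}_2$. The latter allow $\Phi_0$ to be constant:
take $\alpha>0$, $a=\vartheta$, $f=1$,
$b^2=\vartheta^3/(e^{-\vartheta}-1+\vartheta)$. So Theorem 5 of \cite{K23} has to
be read either with ${\cal B}_1$ added or with another preliminary estimator. We
prove it in both readings.
\end{remark}

\section{One-step MLE-process}

As in \cite{K23}, define
\begin{align*}
\vartheta_t^\star=\bar\vartheta+\frac1{\sigma^2\,\II(\bar\vartheta)(t-\tau)}
\int_\tau^t\dot M(\bar\vartheta,s)\left[\dd X_s-M(\bar\vartheta,s)\,\dd s\right],
\qquad\tau<t\le T .
\end{align*}
We need only its first order expansion. The proof is the usual Taylor argument
for one-step estimators, as in \cite{K19}, \cite{K23}.

\begin{proposition}
\label{P2}
Assume ${\cal B}_1$ or ${\cal B}_2$, and let $v_0\in(0,1)$. Uniformly in
$t\in[v_0T,T]$,
\begin{align*}
\vartheta_t^\star-\vartheta=\frac{\Delta_t}{\II t}+o(T^{-1/2}).
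\end{align*}
\end{proposition}
\begin{proof}
Put $\varepsilon=\bar\vartheta-\vartheta=O(\tau^{-1/2})$. For $s\ge\tau$, Taylor's
formula and Lemmas \ref{L2}, \ref{L3} give
\begin{align*}
\dot M(\bar\vartheta,s)=\sigma G_s+O(\tau^{-1/2}),\qquad
fm_s-M(\bar\vartheta,s)=-\varepsilon\sigma G_s+O(\tau^{-1}).
\end{align*}
These processes are adapted, because $\bar\vartheta$ depends on $X^\tau$ only. Also
$\II(\bar\vartheta)=\II+O(\tau^{-1/2})$. Substituting
$\dd X_s=fm_s\,\dd s+\sigma\,\dd\bar W_s$ and using \eqref{LLN}, we get
\begin{align*}
\II(\bar\vartheta)(t-\tau)(\vartheta_t^\star-\vartheta)
&=\Delta_t-\Delta_\tau+\varepsilon\int_\tau^t(\II-G_s^2)\,\dd s
+O\bigl(\sqrt{T/\tau}+T/\tau\bigr)\\
&=\Delta_t+O\bigl(\sqrt\tau+T/\tau\bigr).
\end{align*}
The remainder is $o(\sqrt T)$ because $1/2<\delta<1$. Finally,
$[\II(\bar\vartheta)(t-\tau)]^{-1}=(1+o(1))/(\II t)$.
\end{proof}

\section{Adaptive filter}

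The adaptive filter of \cite{K23} is the solution of
\begin{align*}
\dd m_t^\star=-r(\vartheta_t^\star)m_t^\star\,\dd t+B(\vartheta_t^\star)\,\dd X_t,
\qquad\tau<t\le T,\qquad m^\star_\tau=\mu(\bar\vartheta,\tau).
\end{align*}
The process $\vartheta^\star_t$ can leave $[\alpha,\beta]$, so $r$ and $B$ have to
be defined outside this interval. We allow any bounded measurable extensions with
$r\ge2\lambda$, for instance by the values at the nearest endpoint. For $F=r$ and
$F=B$ we then have
\begin{align}
\label{Tay}
|F(x)-F(\vartheta)-\dot F(\vartheta)(x-\vartheta)|\le C(x-\vartheta)^2,
\qquad x\in\mathbb R,\quad\vartheta\in\KK .
\end{align}
Indeed, on $[\alpha,\beta]$ this is Taylor's formula, and elsewhere $|x-\vartheta|$
is bounded away from zero.

\begin{theorem}
\label{T1}
Assume ${\cal A}$ and one of ${\cal B}_1$, ${\cal B}_2$, and let $v_0\in(0,1)$.
Uniformly in $t\in[v_0T,T]$,
\begin{align}
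\label{main}
\sqrt t\left(m_t^\star-m(\vartheta,t)\right)=\Pi_t+o(1).
\end{align}
Consequently, under $\Pb_{\vartheta_0}$ and jointly for any finite set of
$v\in[v_0,1]$,
\begin{align}
\label{law}
\sqrt T\left(m^\star_{vT}-m(\vartheta_0,vT)\right)\Longrightarrow
\frac{\eta(v)}v\left[K_1(\vartheta_0)\xi^{(1)}(v)+K_2(\vartheta_0)\xi^{(2)}(v)\right],
\end{align}
and, uniformly in $\vartheta\in\KK$ and $v\in[v_0,1]$,
\begin{align}
\label{risk}
T\,\Ex_\vartheta\left(m^\star_{vT}-m(\vartheta,vT)\right)^2\longrightarrow
\frac{S^\star(\vartheta)^2}v .
\end{align}
\end{theorem}
\begin{proof}
Put $t_0=t-\sqrt T$ and $\zeta=\Delta_{t_0}/(\II t)=O(T^{-1/2})$. For
$s\in[t_0,t]$ we have $\Delta_s-\Delta_{t_0}=O(T^{1/4})$ and
$s^{-1}-t^{-1}=O(T^{-3/2})$. Proposition \ref{P2}, with $v_0/2$ in place of $v_0$,
therefore gives $\vartheta_s^\star-\vartheta=\zeta+o(T^{-1/2})$. By \eqref{Tay},
\begin{align}
\label{frozen}
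F(\vartheta_s^\star)-F-\zeta\dot F=o(T^{-1/2}),\qquad F=r,B,\qquad t_0\le s\le t .
\end{align}
The variable $\zeta$ depends on $X^{t_0}$ only, so the process
$Z_s=m_s^\star-\mu_s-\zeta\dot\mu_s$, $s\ge t_0$, is adapted. From \eqref{mu} and its
derivative $\dd\dot\mu_s=-(r\dot\mu_s+\dot r\mu_s)\,\dd s+\dot B\,\dd X_s$ we obtain
\begin{align*}
\dd Z_s&=\left[-r(\vartheta_s^\star)Z_s+u_s\right]\dd s+w_s\,\dd X_s,\\
u_s&=-\left[r(\vartheta_s^\star)-r-\zeta\dot r\right]\mu_s
-\zeta\left[r(\vartheta_s^\star)-r\right]\dot\mu_s,\qquad
w_s=B(\vartheta_s^\star)-B-\zeta\dot B .
\end{align*}
By \eqref{frozen} and Lemma \ref{L2}, both $u_s$ and $w_s$ are $o(T^{-1/2})$.
Lemmas \ref{L1} and \ref{L2} also give $m_s^\star=O(1)$ on $[\tau,T]$, so
$Z_{t_0}=O(1)$. Lemma \ref{L1} now yields
$Z_t=o(T^{-1/2})+O(e^{-\lambda\sqrt T})$. Hence, by Lemma \ref{L3},
\begin{align*}
\sqrt t\,(m_t^\star-m_t)=\sqrt t\,\zeta\dot\mu_t+o(1)
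=\frac{N_t\Delta_{t_0}}{\sqrt{\II t}}+o(1)=\Pi_t+o(1).
\end{align*}
This is \eqref{main}. Lemma \ref{L5} turns it into \eqref{law} and \eqref{risk}.
\end{proof}

\section{Asymptotic efficiency}

The lower bound needs neither ${\cal B}_1$ nor ${\cal B}_2$.

\begin{theorem}
\label{T2}
Assume ${\cal A}$. For every $\vartheta_0\in\Theta$,
\begin{align*}
\lim_{\nu\to0}\,\liminf_{t\to\infty}\,\inf_{\bar m}\,
\sup_{|\vartheta-\vartheta_0|\le\nu}
t\,\Ex_\vartheta\left(\bar m-m(\vartheta,t)\right)^2\ge S^\star(\vartheta_0)^2,
\end{align*}
where the infimum is over all measurable functions $\bar m$ of $X^t$.
\end{theorem}
\begin{proof}
On $\KK=[\vartheta_0-\nu,\vartheta_0+\nu]\subset\Theta$ take the prior density
$q(\vartheta)=\nu^{-1}\cos^2\frac{\pi(\vartheta-\vartheta_0)}{2\nu}$. It vanishes at
the endpoints, and $\int_\KK\dot q^2/q\,\dd\vartheta<\infty$. Denote the joint
expectation by
\begin{align*}
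\EE[\,\cdot\,]=\int_\KK\Ex_\vartheta[\,\cdot\,]\,q\,\dd\vartheta
=\Ex_\Qb\int_\KK[\,\cdot\,]\,qL\,\dd\vartheta .
\end{align*}

We first compute the score. Put $h_s=fm_s$. The ordinary differential equation in
the proof of Lemma \ref{L3} shows that
$|h_s|+|\dot h_s|\le C(t)\max_{u\le t}|X_u|$ for $s\le t$ and $\vartheta\in\KK$. So
the stochastic Fubini theorem applies under $\Qb$. It gives a version of $\ell$ in
F1 which is absolutely continuous in $\vartheta$, with derivative
$\dot\ell=\sigma^{-2}\int_0^t\dot h_s\,[\dd X_s-h_s\,\dd s]$. By Lemma \ref{L3},
$\dot h_s\simeq\dot M_s\simeq\sigma G_s$. Hence, under $\Pb_\vartheta$,
\begin{align}
\label{score}
\dot\ell=\frac1\sigma\int_0^t\dot h_s\,\dd\bar W_s=\Delta_t+O(1).
\end{align}

Now take the weight $g=\dot\mu(\vartheta,t)/\II(\vartheta)$. It is $C^1$ in
$\vartheta$, and $g,\dot g=O(1)$ by Lemma \ref{L2}. Put
\begin{align*}
H=\frac{\partial_\vartheta(gqL)}{\sqrt t\,qL}
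=\frac1{\sqrt t}\Bigl(g\dot\ell+\dot g+g\,\frac{\dot q}q\Bigr).
\end{align*}
Since $g\simeq N_t/\sqrt\II$, relation \eqref{score} gives
$\EE(H-\Pi_t)^2\to0$. Also $g\dot m_t\simeq N_t^2$. By \eqref{mom}, both $\EE H^2$
and $\EE[g\dot m_t]$ therefore tend to
$\int_\KK S^\star(\vartheta)^2q\,\dd\vartheta$.

Let $D=\sqrt t\,(\bar m-m_t)$; we may suppose that $\EE D^2<\infty$. The estimator
$\bar m$ does not depend on $\vartheta$, and $gqL$ vanishes at the endpoints of
$\KK$. Integrating by parts for each path, we find
\begin{align*}
\EE[DH]=\Ex_\Qb\int_\KK(\bar m-m_t)\,\partial_\vartheta(gqL)\,\dd\vartheta
=\Ex_\Qb\int_\KK\dot m_t\,gqL\,\dd\vartheta=\EE[g\dot m_t].
\end{align*}
As $D^2\ge2DH-H^2$, it follows that
\begin{align*}
\sup_{\vartheta\in\KK}\Ex_\vartheta D^2\ge\EE D^2\ge2\EE[g\dot m_t]-\EE H^2
\longrightarrow\int_\KK S^\star(\vartheta)^2q\,\dd\vartheta .
\end{align*}
This bound does not involve $\bar m$. Its limit tends to
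$S^\star(\vartheta_0)^2$ as $\nu\to0$.
\end{proof}

An estimator is called {\it asymptotically efficient} in \cite{K23} if it attains
this bound at $t=vT$ for all $\vartheta_0\in\Theta$ and $v\in[v_0,1]$.

\begin{theorem}
\label{T3}
Assume ${\cal A}$ and one of ${\cal B}_1$, ${\cal B}_2$. Then the adaptive filter
is asymptotically efficient: for all $\vartheta_0\in\Theta$, $v\in(0,1]$ and
$t=vT$,
\begin{align*}
\lim_{\nu\to0}\,\lim_{T\to\infty}\,\sup_{|\vartheta-\vartheta_0|\le\nu}
t\,\Ex_\vartheta\left(m_t^\star-m(\vartheta,t)\right)^2=S^\star(\vartheta_0)^2 .
\end{align*}
\end{theorem}
\begin{proof}
The convergence \eqref{risk} is uniform, so the inner limit equals
$\sup_{|\vartheta-\vartheta_0|\le\nu}S^\star(\vartheta)^2$. The claim follows from
the continuity of $S^\star(\cdot)^2$.
\end{proof}

\begin{remark}
In \cite{K23} the cross term of the limit risk appears as $2R_{1,2}$ in Theorem 3
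and as $R_{1,2}$ in the definition of $S^\star$. By \eqref{risk} the first form is
the correct one, and it is the one used here.
\end{remark}

\end{document}
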